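# A Short Proof of the Oracle Property for Adaptive Elastic Net GMM

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives short proofs of the results of Caner and Zhang (2009) on adaptive elastic net GMM with a diverging number of parameters. One comparison of criterion values gives consistency. One coordinatewise inequality then gives the error bound and model selection. We assume uniform laws of large numbers, identification, bounded eigenvalues, a parameter space that is locally a box, and rate conditions on the penalties and the small coefficients. Further rate and moment conditions give the oracle limit law. Some of the original claims are false as written, and we prove them in corrected form. In particular, the rescaled elastic net needs a smaller ridge penalty. The risk bound must be restricted to an event of probability tending to one, and it needs an extra term when moments far outnumber parameters.

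## 1 Model

Let \(\beta_0\) belong to a compact set \(B_p\subset[-a,a]^p\), where \(a\) is fixed, \(p=n^\alpha\) and \(0<\alpha<1\). The moment functions \(g_i(\beta)=g(X_i,\beta)\) take values in \(\mathbb R^q\), \(q\ge p\). They are continuous in \(\beta\), and \(Eg_i(\beta_0)=0\). Put

\[
\bar g(\beta)=\frac1n\sum_{i=1}^n g_i(\beta),\qquad m_n(\beta)=E\bar g(\beta),\qquad \bar g_0=\bar g(\beta_0).
\]

Let \(A=\{j:\beta_{0j}\ne0\}\) be nonempty, with \(s=|A|\) and \(\eta=\min_{j\in A}|\beta_{0j}|\). We write \(\|\cdot\|\) for the Euclidean norm of a vector and the spectral norm of a matrix.

We study the estimators of Caner and Zhang (2009), henceforth CZ. After division by \(n^2\), their criteria have the form

\[
Q_\tau(\beta)=\bar g(\beta)'W_n\bar g(\beta)+\mu\|\beta\|^2+\sum_{j=1}^p\tau_j|\beta_j|,\qquad \mu=\lambda_2/n^2,
\]

with the convention \(\infty\cdot0=0\). The tuning parameters \(\lambda_1,\lambda_1^*,\lambda_2\) are positive sequences, \(\gamma>0\) is fixed, and \(c_n=1+\lambda_2/n\).

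First, \(\hat\beta_e\) minimizes \(Q_\tau\) over \(B_p\) with \(\tau_j=\lambda_1/n^2\). The elastic net is \(\hat\beta_{enet}=c_n\hat\beta_e\), and it defines the weights \(\hat w_j=|\hat\beta_{enet,j}|^{-\gamma}\). Next, \(\hat\beta_w\) minimizes \(Q_\tau\) over \(B_p\) with

\[
\tau_j=\lambda_1^*\hat w_j/n^2=\ell\,|\hat\beta_{e,j}|^{-\gamma},\qquad \ell=\lambda_1^*/(n^2c_n^\gamma).
\]

The adaptive elastic net is \(\hat\beta_{aenet}=c_n\hat\beta_w\). Both minima are attained and finite, since \(Q_\tau\) is lower semicontinuous and finite at \(\hat\beta_e\). Minimizers need not be unique, and we take measurability for granted.

CZ work in an infinite product space with the product topology. On bounded cubes this topology is given by the norm \(\sum_j2^{-j}|\beta_j|\). We let \(\|\beta\|_*\) denote either that norm or the Euclidean norm, since the proofs are the same for both. Let \(\mathcal N\) be an open \(\|\cdot\|_*\)-ball of fixed radius around \(\beta_0\).

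**Assumptions**

1. \(\sup_{\beta\in B_p}\|\bar g(\beta)-m_n(\beta)\|\xrightarrow{p}0\).

2. (i). For every sequence \(\beta_n\in B_p\), \(\|m_n(\beta_n)\|\to0\) if and only if \(\|\beta_n-\beta_0\|_*\to0\).

   (ii). The Jacobian \(J(\beta)=\partial\bar g(\beta)/\partial\beta'\) exists and is continuous on \(B_p\cap\mathcal N\). There is a nonrandom \(q\times p\) matrix \(G\) such that, whenever \(\delta_n\to0\),
   \[
   \sup\{\|J(\beta)-G\|:\beta\in B_p,\ \|\beta-\beta_0\|_*\le\delta_n\}\xrightarrow{p}0.
   \]

3. \(W_n\) is symmetric and positive definite, and \(\|W_n-W\|\xrightarrow{p}0\). The eigenvalues of the nonrandom symmetric matrix \(W\) are bounded away from zero and infinity.

4. Let \(\Omega=nE\bar g_0\bar g_0'\). For positive constants \(b\) and \(B\), \(\mathrm{Eig}_{\min}(G'WG)\ge b\) and \(\mathrm{Eig}_{\max}(G'W\Omega WG)\le B\). Also \(\|G\|\) is bounded.

5. Inside \(\mathcal N\), the set \(B_p\) coincides with a product of intervals, each containing zero.

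Assumptions 1–4 are those of CZ, with the norms and the uniformity in \(n\) made explicit. CZ take \(m_n\) to converge uniformly, on a compact product space, to a continuous function that vanishes only at \(\beta_0\). This gives 2(i) by passing to convergent subsequences. Their uniform law for the Jacobian and the continuity of its limit give 2(ii). They introduce the bound on \(G\) just before their equation (40).

Assumption 5 is not on their list, although their first order conditions presuppose an interior solution. It holds if \(\mathcal N\subset B_p\), and also for their example \([0,1]^p\), where the zero coefficients lie on the boundary.

The draft of CZ states Theorem 1 only. We read their Theorems 2 and 3 from the proofs, the second of which is unfinished, and we keep their numbering. All comparisons are with that draft and not with the later article, Caner and Zhang (2014).

CZ follow the least squares argument of Zou and Zhang (2009). That argument bounds the error through an auxiliary ridge estimator. It then analyzes an estimator restricted to \(A\) and verifies the Kuhn–Tucker conditions there. Neither estimator is analyzed below.

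Our ingredients are known. Consistency by comparing criterion values is classical (Newey and McFadden, 1994). Van de Geer, Bühlmann and Zhou (2011) compare a weighted lasso with a sparse approximation of the truth. Loh and Wainwright (2015) obtain error bounds from the first order condition in the direction of the truth. Fan and Li (2001) and Zou (2006) exclude false positives through the derivative in one coordinate. Cheng and Liao (2015) and Caner, Han and Lee (2018) give related GMM results. The saving here is that the rate and the selection result come from the same inequality, (4) below: its sum gives the first, and its individual terms give the second.

**Theorem 1.** Let Assumptions 1, 2(i) and 3 hold, and let \(\lambda_1,\lambda_2=o(n^{2-\alpha})\).

(i). Then \(\|\hat\beta_e-\beta_0\|_*\xrightarrow{p}0\). The same holds for \(\hat\beta_{enet}\) if \(\lambda_2(1+\|\beta_0\|_*)=o(n)\).

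(ii). Suppose also that Assumption 5 holds and that, for some \(t_n>0\),

\[
\lambda_1^*=o(n^{2-\alpha}t_n^\gamma),\qquad \big\|\big(\beta_{0j}1\{|\beta_{0j}|<2t_n\}\big)_{j\le p}\big\|_*\to0. \tag{1}
\]

Then \(\|\hat\beta_w-\beta_0\|_*\xrightarrow{p}0\).

Remarks. In the product topology, the second condition in (1) holds for every \(t_n\to0\). The choice \(t_n=\sqrt{p/n}\) gives \(\lambda_1^*=o(n^{2-\alpha-\gamma(1-\alpha)/2})\), the rate at the end of CZ's proof. A slowly decreasing \(t_n\) improves this to \(\lambda_1^*=o(n^{2-\alpha})\). For either norm, \(t_n=\eta/2\) satisfies the second condition.

CZ claim (i) for \(\hat\beta_{enet}\) without the extra restriction on \(\lambda_2\), which Example (a) below refutes. Their whole range of \(\lambda_2\) is valid if \(c_n\) is replaced by \(1+\lambda_2/n^2\).

**Proof of Theorem 1.** By Assumptions 1, 2(i) and 3, for any random \(\beta_n\in B_p\),

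\[
\bar g(\beta_n)'W_n\bar g(\beta_n)\xrightarrow{p}0\quad\Longleftrightarrow\quad\|\beta_n-\beta_0\|_*\xrightarrow{p}0. \tag{2}
\]

So it suffices to find a feasible \(\beta^\circ\) with \(\|\beta^\circ-\beta_0\|_*\xrightarrow{p}0\) whose penalty tends to zero. Indeed, (2) then gives \(Q_\tau(\beta^\circ)\xrightarrow{p}0\). The GMM term at every minimizer is at most \(Q_\tau(\beta^\circ)\), so (2) applies again, in the other direction.

For (i), take \(\beta^\circ=\beta_0\). Its penalty is at most \((a^2\lambda_2+a\lambda_1)p/n^2\to0\). For the rescaled estimator, use

\[
\|c_n\hat\beta_e-\beta_0\|_*\le c_n\|\hat\beta_e-\beta_0\|_*+(c_n-1)\|\beta_0\|_*.
\]

For (ii), take \(\beta_j^\circ=\beta_{0j}1\{|\hat\beta_{e,j}|\ge t_n\}\). Its penalty is at most \((a^2\lambda_2+a\lambda_1^*t_n^{-\gamma})p/n^2\to0\). A deleted coordinate satisfies either \(|\beta_{0j}|<2t_n\) or \(|\beta_{0j}|\le2|\hat\beta_{e,j}-\beta_{0j}|\). Hence \(\|\beta^\circ-\beta_0\|_*\xrightarrow{p}0\) by (i) and (1). By Assumption 5, \(\beta^\circ\) is feasible with probability tending to one. Q.E.D.

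From now on, let Assumptions 1–5 and the conditions of Theorem 1(ii) hold. Write \(\hat\beta\) for a minimizer of either criterion, \(\tau\) for the corresponding penalty vector, and \(u=\hat\beta-\beta_0\).

Theorem 1 and Assumptions 2(ii), 3 and 4 provide numbers \(\epsilon_n\to0\), with \(\epsilon_n\le\min(1,b/2)\), for which the following event \(E_n\) has probability tending to one. Every \(\hat\beta\) lies in \(\mathcal N\), and for all \(\beta\) on the segment from \(\beta_0\) to \(\hat\beta\),

\[
\|J(\hat\beta)'W_n-G'W\|\le\epsilon_n,\qquad \|J(\hat\beta)'W_nJ(\beta)-G'WG\|\le\epsilon_n.
\]

Any such sequence \(\epsilon_n\) may be used below.

Work on \(E_n\). Let \(D=J(\hat\beta)'W_n\bar g(\hat\beta)+\mu\hat\beta\), which is half the gradient of the smooth part of \(Q_\tau\). Substituting \(\bar g(\hat\beta)=\bar g_0+\int_0^1J(\beta_0+xu)u\,dx\) gives

\[
D=Hu+z+\mu\hat\beta,\qquad \|H-G'WG\|\le\epsilon_n,\qquad \|z-G'W\bar g_0\|\le\epsilon_n\|\bar g_0\|, \tag{3}
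\]

where \(H=J(\hat\beta)'W_n\int_0^1J(\beta_0+xu)\,dx\) and \(z=J(\hat\beta)'W_n\bar g_0\).

If \(u_j\ne0\), move \(\hat\beta_j\) toward \(\beta_{0j}\), as Assumption 5 allows. The smooth part changes at rate \(-2\,\mathrm{sgn}(u_j)D_j\). The \(\ell_1\) term changes at rate at most \(\tau_j\) if \(j\in A\), and exactly \(-\tau_j\) if \(j\notin A\). The criterion cannot decrease, so

\[
u_j\ne0\quad\Longrightarrow\quad 2\,\mathrm{sgn}(u_j)D_j\le
\begin{cases}\ \ \tau_j,& j\in A,\\ -\tau_j,& j\notin A.\end{cases} \tag{4}
\]

Infinite weights cause no trouble. If \(\tau_j=\infty\), the inequality is trivial for \(j\in A\), while \(u_j=0\) for \(j\notin A\).

**Theorem 2.** Under Assumptions 1–5 and the conditions of Theorem 1(ii), on \(E_n\),

\[
(b-\epsilon_n+\mu)\|\hat\beta-\beta_0\|\le R:=\|G'W\bar g_0\|+\epsilon_n\|\bar g_0\|+\mu\|\beta_0\|+\tfrac12\|\tau_A\|. \tag{5}
\]

Consequently,

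\[
E\big[\|\hat\beta_w-\beta_0\|^2 1_{E_n}\big]\le
\frac{4\lambda_2^2\|\beta_0\|^2+4n^3pB+4n^3\epsilon_n^2\,\mathrm{tr}\,\Omega+\lambda_1^{*2}E\sum_{j\in A}\hat w_j^2}{[n^2(b-\epsilon_n)+\lambda_2]^2}. \tag{6}
\]

The same bound holds for \(\hat\beta_e\), with \(\lambda_1^2s\) as the last term of the numerator.

Remarks. If \(\mathrm{tr}\,\Omega=O(p)\), the third term can be absorbed by writing the denominator as \([n^2b+\lambda_2+o(n^2)]^2\). Then (6) is the bound of CZ on \(E_n\), with a smaller constant on the last term and only the weights in \(A\). Examples (b) and (c) show that neither the third term nor the indicator can be dropped in general.

**Proof of Theorem 2.** Multiply (4) by \(|u_j|/2\) and sum to get \(u'D\le\frac12\|\tau_A\|\|u\|\). By (3),

\[
u'D\ge(b-\epsilon_n+\mu)\|u\|^2-(\|z\|+\mu\|\beta_0\|)\|u\|.
\]

Together these give (5). For (6), bound \(R^2\) by four times the sum of the squares of its four terms. Then use \(E\|G'W\bar g_0\|^2\le pB/n\) and \(E\|\bar g_0\|^2=\mathrm{tr}\,\Omega/n\). Q.E.D.

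Define

\[
\rho_n=\sqrt{(p+\epsilon_n^2\,\mathrm{tr}\,\Omega)/n}+\mu\|\beta_0\|,\qquad r_n=\rho_n+\lambda_1\sqrt s/n^2.
\]

Theorem 2 shows that \(\|\hat\beta_e-\beta_0\|=O_p(r_n)\). Let \((\tilde\beta,0)\) minimize the adaptive criterion over the points of \(B_p\) that vanish outside \(A\).

**Theorem 3.** Under the conditions of Theorem 2, suppose that

\[
r_n^\gamma\big(\rho_n/\ell+\sqrt s\,\eta^{-\gamma}\big)\to0. \tag{7}
\]

(i). With probability tending to one, every \(\hat\beta_w\) vanishes outside \(A\), and \((c_n\tilde\beta,0)\) is an adaptive elastic net solution.

(ii). If also \(\ell\sqrt s=o(\eta^{1+\gamma})\), then \(P(\mathrm{sgn}\,\hat\beta_{aenet}=\mathrm{sgn}\,\beta_0)\to1\).

Remarks. CZ break off before giving rate conditions. With the corrected risk bound, their estimates (32)–(40) call for a threshold \(M\) such that \(r_n/M\to0\) and \(M^\gamma(\rho_n/\ell+\sqrt s\,\eta^{-\gamma})\to0\). Such an \(M\) exists exactly when (7) holds. Their argument also treats the Kuhn–Tucker conditions as sufficient, which requires justification for a nonconvex criterion. We use only necessary conditions.

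As an illustration, let \(\mathrm{tr}\,\Omega=O(p)\) and \(\lambda_1,\lambda_2=O(n)\), and let \(\eta\) be bounded away from zero. For any \(0<\alpha<1\), all the rate conditions hold if \(\gamma>2\alpha/(1-\alpha)\) and

\[
n^{2-(1+\gamma)(1-\alpha)/2}\ll\lambda_1^*\ll n^{2-\alpha}.
\]

**Proof of Theorem 3.** Put \(d=\|\hat\beta_e-\beta_0\|=O_p(r_n)\). By (7), \(d=o_p(\eta)\), so we may work on \(E_n\cap\{d\le\eta/2\}\). There the adaptive penalties satisfy

\[
\|\tau_A\|\le\ell\sqrt s\,(2/\eta)^\gamma,\qquad \tau_j\ge\ell d^{-\gamma}\quad(j\notin A).
\]

In particular, \(R=O_p(\rho_n+\ell\sqrt s\,\eta^{-\gamma})\).

Suppose that some \(\hat\beta_w\) has a nonzero coordinate \(j\notin A\). Then \(\mathrm{sgn}(u_j)\mu\hat\beta_{w,j}\ge0\), so (3), (4) and (5) give

\[
\ell d^{-\gamma}\le\tau_j\le2(\|H\|\|u\|+\|z\|)\le CR
\]

for a constant \(C\). The inequality \(1\le CRd^\gamma/\ell\) involves neither \(j\) nor the choice of minimizer. Its probability tends to zero by (7).

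Thus, with probability tending to one, every global minimizer vanishes outside \(A\). The restricted and unrestricted minima then agree, so \((\tilde\beta,0)\) is a global minimizer. This proves (i). Under the extra condition in (ii), (5) gives \(\|u\|=o_p(\eta)\), so the coordinates in \(A\) keep their signs. Q.E.D.

The limit law is absent from the text of CZ, but it completes the oracle property and follows from the same identity. Let \(G_A\) consist of the columns of \(G\) in \(A\), and let \(V=G_A'WG_A\).

**Theorem 4.** Under the conditions of Theorem 3(i), suppose that each \(\beta_{0j}\), \(j\in A\), is at distance at least \(\eta\) from the ends of its interval in Assumption 5. Suppose also that

\[
\sqrt n\big(\mu\|\beta_0\|+\ell\sqrt s\,\eta^{-\gamma}\big)\to0,\qquad \epsilon_n^2(p+\mathrm{tr}\,\Omega)\to0. \tag{8}
\]

Then

\[
\big\|\sqrt n(\hat\beta_{w,A}-\beta_{0,A})+V^{-1}G_A'W\sqrt n\,\bar g_0\big\|\xrightarrow{p}0.
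\]

Assume further that the \(g_i(\beta_0)\) are independent, that \(W=\Omega^{-1}\), and that \(\sup_{\|x\|=1}\sum_iE|x'g_i(\beta_0)|^{2+\kappa}=o(n^{1+\kappa/2})\) for some \(\kappa>0\). Then, for any nonrandom unit vectors \(v\in\mathbb R^s\),

\[
\sqrt n\,v'V^{1/2}(\hat\beta_{aenet,A}/c_n-\beta_{0,A})\xrightarrow{d}N(0,1).
\]

**Proof of Theorem 4.** By (5), (7) and (8), \(\|u\|=O_p(\rho_n)=o_p(\eta)\). So, with probability tending to one, the coordinates in \(A\) can be moved in both directions. The argument for (4) then gives \(\|D_A\|\le\|\tau_A\|/2=o_p(n^{-1/2})\). By Theorem 3 we may take \(u=0\) outside \(A\), and the rows of (3) in \(A\) give

\[
\|Vu_A+G_A'W\bar g_0\|\le\|D_A\|+\epsilon_n(\|u\|+\|\bar g_0\|)+\mu\|\hat\beta_w\|=o_p(n^{-1/2}).
\]

The last step uses (8) and \(\|u\|\le\eta\le\|\beta_0\|\). Since \(\|V^{-1}\|\le1/b\), the expansion follows.

Finally, \(V^{1/2}\) is bounded, and the bounded vector \(x=WG_AV^{-1/2}v\) satisfies \(x'\Omega x=1\). Lyapunov's central limit theorem therefore applies to \(\sqrt n\,x'\bar g_0\). Q.E.D.

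We close with the examples that make the corrections necessary. No proof above depends on them. Let \(g_i(\beta)=(X_i-\beta,Z_i)\), with independent \(X_i\sim N(\beta_0,I_p)\) and \(Z_i\sim N(0,I_{q-p})\). Take \(q=n^\nu\) with \(\alpha<\nu<1\), \(W=I\) and \(\lambda_1=1\).

In (a)–(c), \(B_p=\prod_{j\le p}[-2/j,2/j]\) and \(\beta_0=e_1\), the first unit vector. Assumptions 1–5 then hold for both norms, and the criterion separates across coordinates.

(a). Let \(W_n=I\) and \(\lambda_2=n=o(n^{2-\alpha})\). Then \(\hat\beta_{e,1}\xrightarrow{p}1\) and \(c_n=2\), so \(\hat\beta_{enet,1}\xrightarrow{p}2\ne\beta_{01}\).

(b). Let \(\lambda_2=1\). Give \(W_n\) identity diagonal blocks and upper right block \(e_1\bar Z'/(\|\bar Z\|\log n)\). Then \(\|W_n-W\|=1/\log n\), and

\[
\hat\beta_{e,1}=\bar X_1+\|\bar Z\|/\log n+O_p(n^{-2}).
\]

The error has order \(\sqrt{q/n}/\log n\). This exceeds the order \(\sqrt{p/n}\) that (6) would give without its third term.

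(c). Let \(\lambda_2=1\). Let \(W_n=n^{-3}I\) on an event of probability \(1/\log n\) that is independent of the data, and \(W_n=I\) otherwise. On that event \(\hat\beta_{e,1}=0\) whenever \(2|\bar X_1|\le n\). Hence \(E\|\hat\beta_e-\beta_0\|^2\ge(1-o(1))/\log n\), while the right side of (6) for \(\hat\beta_e\) is \(O(q/n)\).

(d). Theorem 1(ii) can fail for a general compact parameter space. Take \(\beta_{0j}=2^{-j}\), \(B_p=\{0,\beta_0\}\), \(W_n=I\), \(\lambda_2=\lambda_1^*=1\) and \(\gamma=2\). With probability tending to one, \(\hat\beta_e=\beta_0\). The adaptive penalty at \(\beta_0\) is then at least \(\ell2^p\to\infty\), so \(\hat\beta_w=0\).
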